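\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\Ss}{\mathcal S}
\newcommand{\Dd}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\emin}{\eta_{\min}}
\newcommand{\emax}{\eta_{\max}}

\begin{document}
\title{Distributed Nash Equilibrium Seeking for Strongly Monotone Open
Multi-Coalition Games: A Checkpoint-Based Algorithm and Its Cost per Event}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much work the entry or departure of an agent creates in an
open multi-coalition game. Existing linear convergence guarantees keep the whole
population iterating after every event. We consider games with at most $n$
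agents, decisions in $[-B,B]$, and a strongly monotone Lipschitz pseudo-gradient
with condition number $\kappa$. A checkpoint-based algorithm with uncoordinated
fixed stepsizes of bounded ratio is designed. It uses a common step counter,
known bounds on the game constants, and reliable messages between payoff-related
agents. Over any horizon polynomial in $n$, it brings every agent within
$O(\eps)$ of the Nash equilibrium after $O(\kappa^2\log(\kappa nB/\eps))$
event-free steps. It makes an amortized $O(\kappa^2B^2\eps^{-2}\log^2n)$ decision
changes per agent directly affected by an event. For $\kappa\ge2$, small $\eps$
and arbitrarily large $n$, this number is shown to be optimal up to a constant,
even among centralized algorithms that know the future. When the interactions
have bounded degree and accuracy is measured by each agent's gradient residual,
the amortized numbers of messages and gradient evaluations are also
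polylogarithmic in $n$. These bounds need no potential function, no diagonal
dominance and no restriction on the growth of the interaction graph.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{ulti-coalition} games describe networks in which agents
cooperate inside groups and the groups compete \cite{ye}. No single agent knows
the gradient of its coalition's cost, so distributed Nash equilibrium (NE)
seeking usually combines state estimation with gradient tracking \cite{nedic}.
For a fixed population, linear convergence is known under partial-decision
information \cite{meng} and with uncoordinated stepsizes \cite{pang}.

Applications such as power markets are open, meaning that participants come and
go. In \cite{opengt}, departures are detected by acknowledgments and announced by
max-consensus, after which the gradient trackers are reset. In \cite{deplano}, an
open version of ADMM is shown to converge linearly to a neighborhood of the
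moving minimizer. A guarantee of the same type is obtained in \cite{tao} for a
push-pull method on directed graphs.

The closest work is that of Lei, Wang, Liu, Xiao and Zheng \cite{lei}, who
introduced open multi-coalition games and a tracker that hands the gradient mass
of a departing agent to its neighbors. Their main result \cite[Theorem~2]{lei}
gives exponential convergence between two events under uncoordinated fixed
stepsizes. Its stepsize bound, contraction factor and jump term all deteriorate
with the population. Moreover, in all four of these open-network methods every
agent updates in every round. Recovering from the departure of one agent thus
occupies the entire network.

Cheaper recovery is known in special cases. The effect of a perturbation decays
with distance in network flow problems \cite{rebeschini} and graph-structured
nonlinear programs \cite{shin}, and \cite{rebeschini} uses this to repair an
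exact optimum locally after one perturbation. Local push methods maintain
PageRank vectors under many updates \cite{zhang}, but they rely on a contraction
in the $\ell_1$ norm. A strongly monotone game offers only an $\ell_2$
contraction. On a rapidly growing graph, the small errors left by local repairs
can then accumulate from one event to the next. To our knowledge, no published
method recovers in such games at a cost per event that is sublinear in the
population.

This paper strengthens the guarantee of \cite{lei}, at any prescribed accuracy,
by bounding both the recovery time and the work. The contributions are as
follows, under Assumptions 1--3 below.
\begin{enumerate}
\item A checkpoint-based algorithm is proposed. Its stepsize bound and
contraction factor depend on the monotonicity and Lipschitz constants, but not
otherwise on the population or the graphs. Its working time is divided into slots
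of logarithmic length. However frequent the events are, at the end of each slot
every agent not directly affected in that slot has a small gradient residual.
\item Over a horizon polynomial in the population bound $n$, the algorithm makes
an amortized $O(\kappa^2B^2\eps^{-2}\log^2n)$ decision changes per affected
agent. For bounded-degree interactions and residual accuracy, the same algorithm
needs a number of messages and gradient evaluations per affected agent that is
polylogarithmic in $n$.
\item The bound on decision changes is shown to be tight in $\kappa$, $B$, $\eps$
and $n$ simultaneously, for $\kappa\ge2$, $\eps\le B/15$ and arbitrarily large
$n$. The hard games have dense interactions. For bounded-degree games, the
exponent $2$ of $1/\eps$ is approached as the degree bound grows.
\end{enumerate}

Several ingredients are borrowed. The dyadic schedule is the logarithmic method
of Bentley and Saxe \cite{bentley}, indexed as in Fenwick's tree \cite{fenwick}.
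An $\ell_1$ term is used to keep iterates local in \cite{fount} and to stop them
in finite time in \cite{adly}. The count of decision changes is a
Rademacher--Menshov argument, and the lower bound adapts the Hilbert-matrix
example that shows this argument to be sharp \cite{kashin,lewko}. What is new is
their use for open games. In particular, thresholds that increase along the
checkpoint tree stop errors from accumulating, and a freezing rule absorbs events
that occur during a computation.

Section II fixes the notation and Section III formulates the problem. The
algorithm is given in Section IV and analyzed in Section V. Section VI treats an
example and Section VII concludes.

\section{Preliminaries}
\subsection{Notations}
The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, and
$\|\cdot\|_\infty$ is the maximum norm. For an index set $\Ss$, $x_{\Ss}$ is the
corresponding subvector. For a closed interval $\Omega$, $\mathrm{Proj}_\Omega$
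is the projection and $N_\Omega$ the normal cone. Soft thresholding is
$\mathrm{sh}_\lambda(\xi)=\mathrm{sign}(\xi)\max\{|\xi|-\lambda,0\}$.

For an integer $m\ge1$, let $b(m)$ be the largest power of two dividing $m$, let
$p(m)=m-b(m)$, and let $j(m)$ be the number of ones in the binary expansion of
$m$. With $j(0)=0$ we have $j(p(m))=j(m)-1$. The positive terms of the sequence
$m,p(m),p(p(m)),\dots$ are exactly the $j(m)$ integers $i\ge1$ that satisfy
\begin{equation}\label{anc}
i\le m<i+b(i).
\end{equation}

\section{Problem formulation}
\subsection{Open Multi-Coalition Game Model}
We use the game model of \cite{lei}. At step $t=0,1,\dots$, a finite set $\V^t$
of agents is partitioned into coalitions $\V_i^t$. Every entering agent has a new
identifier and stays in one coalition. Agent $v$ chooses $x_v$ in a nonempty
compact interval $\Omega_v$, and $\Omega^t=\prod_{v\in\V^t}\Omega_v$. Its cost
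$f_v^t$ depends on the decisions of a set $\U_v^t\subseteq\V^t$ that contains
$v$. Coalition $i$ minimizes $f_i^t=\sum_{u\in\V_i^t}f_u^t$ over the decisions of
its members. The pseudo-gradient $g^t$ has the components
\[
g_v^t(x)=\sum_{u\in\V_i^t:\ v\in\U_u^t}\partial_vf_u^t(x),\qquad v\in\V_i^t .
\]
The agents $u$ in this sum are the \emph{contributors} of $v$. An NE is a profile
at which no coalition can lower its cost by changing its own decisions.

An \emph{event} is an entry, a departure or a change of a cost. A change of
$\U_u^t$ counts as a change of the cost of $u$. Any number of events may occur at
the start of any step. Agent $v$ is \emph{affected} at step $t$ if it enters or
leaves, if it gains or loses a contributor, or if the cost of one of its
contributors changes. All agents of $\V^0$ are affected at step $0$. The
definition gives the following property.
\begin{itemize}
\item[(P)] If $v\in\V^t$ is not affected at step $t$, then $g_v^t$ and
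$g_v^{t-1}$ are the same function of the decisions of the same agents, all of
whom are present at both steps.
\end{itemize}

The \emph{residual} of agent $v$ at $z\in\Omega^t$ is
\[
r_v^t(z)=\mathrm{dist}\big(-g_v^t(z),N_{\Omega_v}(z_v)\big).
\]
By the definition of the normal cone,
\begin{equation}\label{res}
g_v^t(z)(z_v-\xi)\le r_v^t(z)\,|z_v-\xi|,\qquad\forall\xi\in\Omega_v .
\end{equation}

\subsection{Communication Mechanism}
Agents $u$ and $v$ are \emph{payoff-related} if $v\in\U_u^t$ or $u\in\U_v^t$. A
step consists of three exchanges of messages between payoff-related agents,
followed by a local update. Membership does not change inside a step. The game is
\emph{$\Delta$-sparse} if every set $\U_u^t$ has at most $\Delta$ elements and
every agent lies in at most $\Delta$ of these sets.

\begin{remark}
If payoff-related agents are neighbors, a step takes three communication rounds.
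On the connected inter- and intra-coalition networks of \cite{lei}, messages can
be relayed, and a step takes at most three times the largest network diameter.
Throughout, we count steps and end-to-end messages. Relaying and route
maintenance are not included.
\end{remark}

\section{Distributed algorithm}
The algorithm has a decision tolerance $\eps>0$, a gradient tolerance $\zeta>0$,
and positive integer parameters $K$ and $\tau$. Slot $m\ge1$ consists of the
steps $(m-1)\tau+1,\dots,m\tau$, and slot $0$ consists of step $0$. For
$1\le m<2^K$, put
\[
\gamma=\frac{\zeta}{2K},\qquad \lambda_m=(2j(m)-1)\gamma .
\]
Agent $v$ holds the decision $x_v$ that it actually plays, a working value $y_v$,
a gradient estimate $s_v$, and checkpoints $z_v^m$. It picks its own stepsize
$\eta_v\in[\emin,\emax]$. There are three layers.

\textbf{Initialization layer:} An entering agent picks any $o_v\in\Omega_v$ and
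sets $x_v=y_v=o_v$. By convention, $z_v^m=o_v$ for $m=0$ and for every slot that
ended before its entry.

\textbf{Gradient estimation layer:} The three exchanges of a step are as follows.
\begin{enumerate}
\item An agent $u$ whose cost is new or has changed notifies the agents in its
old and new sets $\U_u$.
\item An agent $w$ whose working value has changed since the previous second
exchange sends $y_w$ to every $u$ with $w\in\U_u^t$. It also sends $y_w$ to every
such $u$ that has just notified it.
\item An agent $u$ that received a value, or whose own cost or working value is
new, evaluates its gradient at $y$. It sends $\partial_vf_u^t(y)$ to every member
$v\in\U_u^t$ of its coalition.
\end{enumerate}
Agent $v$ stores the last number received from each current contributor and
discards the numbers of former contributors. The estimate $s_v$ is the sum of the
stored numbers. The agents of $\V^0$ send their notifications at step $1$.

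\textbf{State update layer:} At the start of slot $m$, agent $v$ returns to the
\emph{anchor} $a_v=z_v^{p(m)}$ by setting $y_v=a_v$. In each step of the slot, an
agent that has not yet been affected in this slot performs
\begin{equation}\label{upd}
y_v\leftarrow\mathrm{Proj}_{\Omega_v}\Big(a_v+
\mathrm{sh}_{\eta_v\lambda_m}\big(y_v-a_v-\eta_vs_v\big)\Big).
\end{equation}
An affected agent is \emph{frozen} until the slot ends. It keeps $y_v$ fixed but
still takes part in the exchanges. At the end of the slot, every agent stores
$z_v^m=y_v$ and performs
\begin{equation}\label{play}
x_v\leftarrow z_v^m\quad\text{if and only if }\ |x_v-z_v^m|>\eps .
\end{equation}

Algorithm 1 summarizes the procedure and Table I shows the schedule. By
\eqref{anc}, an agent needs to keep at most $K+1$ checkpoints.

\begin{algorithm}[!t]
\caption{Checkpoint-based NE seeking}
\begin{algorithmic}[1]
\For{$m=1,\dots,2^K-1$}
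\State Every agent sets $y_v=a_v=z_v^{p(m)}$.
\For{each step of slot $m$}
\State Initialize the entering agents.
\State Run the three exchanges to obtain $s_v$.
\State Freeze the agents affected at this step.
\State Every agent that is not frozen applies \eqref{upd}.
\EndFor
\State Every agent stores $z_v^m$, applies \eqref{play} and unfreezes.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{table}[!t]
\centering
\caption{Anchors and thresholds in the first eight slots}
\begin{tabular}{lcccccccc}
\toprule
Slot $m$&1&2&3&4&5&6&7&8\\
\midrule
Anchor slot $p(m)$&0&0&2&0&4&4&6&0\\
$\lambda_m/\gamma$&1&1&3&1&3&3&5&1\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The schedule is motivated as follows. With one fixed threshold, agents would come
to rest exactly at that threshold, and an arbitrarily small disturbance could
wake them again. In Algorithm 1 each slot has a larger threshold than its anchor
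slot, so a resting agent wakes only if its gradient moves by more than $\gamma$.
A chain of anchors has length at most $K$, which keeps all thresholds below
$\zeta$.
\end{remark}

\section{Convergence analysis}
We first show that the gradient layer is exact. We then bound the error and the
cost of Algorithm 1, and finally give lower bounds. The following conditions are
used.

\begin{assumption}
The costs are continuously differentiable, and $\Omega_v\subseteq[-B,B]$. There
are constants $L\ge\alpha>0$ such that, for all $t$ and $x,y\in\Omega^t$,
\begin{align*}
\langle g^t(x)-g^t(y),x-y\rangle&\ge\alpha\|x-y\|^2,\\
\|g^t(x)-g^t(y)\|&\le L\|x-y\|.
\end{align*}
\end{assumption}

\begin{assumption}
The agents share the step counter and the parameters of the algorithm. Each
exchange between payoff-related agents is delivered before the next one begins. A
departure is noticed at that step by the agents payoff-related to the departing
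agent.
\end{assumption}

\begin{assumption}
$|\V^t|\le n$ for all $t$.
\end{assumption}

Write $\kappa=L/\alpha$ and $\chi=\emax/\emin$. Under Assumption 1 each coalition
cost is convex in the coalition's own decisions. The NE is therefore the solution
$x^{*,t}$ of the variational inequality defined by $g^t$ and $\Omega^t$, which
exists and is unique \cite[Theorem 2.3.3]{facchinei}. It is the only profile with
all residuals equal to zero.

\begin{remark}
Assumptions 1 and 3 are those of \cite{lei}, with constants that are uniform in
time. If the local gradients are $\beta$-Lipschitz, one can take $L=n\beta$, and
$L=\Delta\beta$ for a $\Delta$-sparse game. Assumption 2 takes the place of the
connectivity assumption of \cite{lei} (see Remark 1). The shared counter and the
delivery guarantee are additional requirements. In return, no rule restricts
which agents may leave together, and a departing agent hands over no state.
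\end{remark}

Let $E_m$ be the number of pairs $(v,t)$ such that $t$ lies in slot $m$ and $v$
is affected at step $t$. For a horizon of $M<2^K$ slots, let $E=\sum_{m=0}^ME_m$,
which includes the initial population. Let $N_x$ and $N_y$ be the total numbers
of changes of played decisions and of working values in these slots. Bounds on
$N_x/E$ and $N_y/E$ are called amortized.

\begin{theorem}
Suppose Assumption 2 holds. After the exchanges of every step $t\ge1$, we have
$s_v=g_v^t(y)$ for all $v\in\V^t$. If the game is $\Delta$-sparse, Algorithm 1
uses at most $(\Delta^2+\Delta)N_y+4\Delta E$ messages and $\Delta N_y+E$ local
gradient evaluations.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Theorem 1 keeps the coalition gradient exact under churn, as the mass identity of
\cite[Theorem 1]{lei} does for the sum of the trackers. It also reduces the
communication cost to $N_y$. The main result is the following.

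\begin{theorem}
Suppose Assumptions 1--3 hold, $\emax\le\alpha/L^2$, and
\begin{equation}\label{tau}
\tau\ge1+\frac{2}{\alpha\emin}
\ln\Big(1+\frac{8KB\sqrt{\chi n}}{\emin\zeta}\Big).
\end{equation}
Then the following hold for every sequence of events and every $M<2^K$.
\begin{enumerate}
\item At the end of each slot $1\le m\le M$, we have $\|x-z^m\|_\infty\le\eps$.
Every agent present and not affected in slot $m$ satisfies
$r_v^{m\tau}(z^m)\le\zeta$. Moreover,
\begin{equation}\label{dist}
\|z^m-x^{*,m\tau}\|\le\frac{\zeta\sqrt{|\V^{m\tau}|}}{\alpha}
+2(\kappa+1)B\sqrt{E_m}.
\end{equation}
\item Whatever the value of $\zeta$,
\begin{equation}\label{Nx}
N_x\le144\,\chi^2\kappa^2K(K+1)\frac{B^2}{\eps^2}\,E .
\end{equation}
\item The working values satisfy
\begin{equation}\label{Ny}
N_y\le3\tau(K+1)\Big(1+144\,\chi^2\kappa^2K^2\frac{L^2B^2}{\zeta^2}\Big)E .
\end{equation}
\end{enumerate}
\end{theorem}
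\begin{proof}
See the Appendix.
\end{proof}

Call $x\in\Omega^t$ \emph{$\eps$-accurate} if there is $z\in\Omega^t$ with
$\|x-z\|_\infty\le\eps$ and $r_v^t(z)\le\alpha\eps$ for every $v$. In words, each
decision is within $\eps$ of the exact NE of a game whose marginal costs are
shifted by at most $\alpha\eps$. Every profile within $\eps$ of $x^{*,t}$ in the
maximum norm is $\eps$-accurate.

\begin{corollary}
Suppose Assumptions 1--3 hold, $\emax=\alpha/L^2$, $\chi=O(1)$, $\eps\le B$,
$n\ge2$ and $M\le n^{O(1)}$. Let $K=\lceil\log_2(M+1)\rceil$ and let $\tau$ be
the least integer satisfying \eqref{tau}. For both choices of $\zeta$ below,
\[
\tau=O\Big(\kappa^2\log\frac{\kappa nB}{\eps}\Big),\qquad
\frac{N_x}{E}=O\Big(\frac{\kappa^2B^2\log^2n}{\eps^2}\Big).
\]
Let $t\le M\tau$ be any step at least $2\tau$ steps after the latest event.
\begin{enumerate}
\item If $\zeta=\alpha\eps/\sqrt n$, then $\|x-x^{*,t}\|_\infty\le2\eps$.
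\item If $\zeta=\alpha\eps$, then $x$ is $\eps$-accurate and
$\|x-x^{*,t}\|\le2\eps\sqrt{|\V^t|}$. For a $\Delta$-sparse game, the total
number of messages and gradient evaluations is
\[
O\Big(\frac{\Delta^2\kappa^6B^2}{\eps^2}\log^3n\,
\log\frac{\kappa nB}{\eps}\Big)E .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The last slot $m$ completed by step $t$ has $E_m=0$, and neither the game nor $x$
has changed since. Substitute $K=O(\log n)$ and $1/(\alpha\emin)=\chi\kappa^2$
into Theorems 1 and 2.
\end{proof}

\begin{remark}
Theorem 2 of \cite{lei} bounds the error after $k$ event-free rounds by
$\|\hat\Gamma^{k-1}\|_F(\|e\|_F+4\beta nB)$, where $e$ is the error at the event.
The spectral radius of $\hat\Gamma$ is at least the mixing factor of a consensus
step with gain below $1/n$. On bounded-degree graphs with unit weights this
factor is $1-O(1/n)$. That guarantee therefore needs order $n$ rounds, and order
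$n^2$ agent updates, for each digit recovered after an event. For fixed $\kappa$,
$\Delta$, $B$ and $\eps$, Corollary 1.2 needs $O(\log n)$ steps and an amortized
$O(\log^4n)$ messages per affected agent. The recovery time is logarithmic in
$1/\eps$, as exponential convergence requires. Unlike the method of \cite{lei},
Algorithm 1 aims at a prescribed tolerance and not at the exact limit. Theorem 3
below shows that the cost per event cannot stay bounded as $\eps\to0$.
\end{remark}

\begin{remark}
For an unbounded horizon, restart after every $2^K-1$ slots with $o_v=x_v$.
Theorem 2 applies to each period, with the agents present at its start counted
again in $E$ and at most $n$ extra changes of working values. For
$K=\lceil c\log_2n\rceil$, the restarts add $O(n^{1-c})$ to $E$ per slot.
\end{remark}

It is natural to ask whether the logarithms in \eqref{Nx} come only from the
dyadic schedule. They do not. Say that a trajectory of played decisions
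\emph{follows} an open game if it is $\eps$-accurate at some time before the
first event, between any two consecutive events, and after the last event. No
restriction is placed on how the trajectory is computed.

\begin{theorem}
Let $0<\eps\le B/15$.
\begin{enumerate}
\item Let $\kappa=L/\alpha\ge2$. For every integer $N\ge\kappa B/\eps$, there are
$n\in[N,N^4]$ and an open quadratic game satisfying Assumptions 1 and 3 with the
following properties. It has $n$ events, each a single entry or departure that
affects two agents. Every trajectory that follows it makes at least
\[
10^{-4}\,\frac{\kappa^2B^2\ln^2n}{\eps^2}
\]
decision changes per event on average.
\item For every integer $D\ge2$ there is a $(D+2)$-sparse open quadratic game
with $\kappa=3$ and arbitrarily many such events, in which every trajectory that
follows the game makes at least $D^{-1}(B/2\eps)^{2\ln D/\ln(4D)}$ decision
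changes per event.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The game in part 1 has $E\le3n$. If its events are placed $2\tau$ steps apart, it
lasts $2n+2$ slots, and Algorithm 1 follows it. Corollary 1 and Theorem 3 thus
determine the worst-case amortized number of decision changes, in this parameter
range and over polynomial horizons, as
\[
\Theta\big(\kappa^2B^2\eps^{-2}\log^2n\big).
\]
This holds both for $\eps$-accuracy and, after rescaling $\eps$ by a constant,
for maximum-norm distance to the exact NE.

\section{Example}
We evaluate the constants for the connecting control game used in \cite{lei}.
This is a calculation, and no simulation is reported. Agent $v$ of coalition $i$
has $\Omega_v=[-5,5]$ and, up to a constant, the cost
\[
f_v(x)=c_ix_v^2+c_i'x_v+\sum_{u\sim v}(x_v-x_u)^2 .
\]
Suppose $0<c_{\min}\le c_i\le c_{\max}$ and the physical interaction graph is
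undirected with degree at most $d$. The Jacobian of $g^t$ is then
$2\,\mathrm{diag}(c_i)$ plus a graph Laplacian with edge weights $2$ or $4$. Hence
\[
\alpha=2c_{\min},\quad L=2c_{\max}+8d,\quad\Delta=d+1,\quad B=5
\]
are valid for every population size. An entry or departure that changes only the
links of that agent affects at most $d^2+1$ agents. By Corollary 1.2, at a fixed
accuracy it costs an amortized $O(\log^2n)$ decision changes and $O(\log^4n)$
messages. If the whole interaction graph is redrawn at each event, as in the
simulation of \cite{lei}, all agents may be affected and no saving is claimed.

\section{Conclusion}
A checkpoint-based NE seeking algorithm was developed for strongly monotone open
multi-coalition games with a shared step counter and reliable exchanges. It
reaches a prescribed accuracy in a logarithmic number of steps under
uncoordinated fixed stepsizes. Over polynomial horizons, its amortized number of
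decision changes matches a lower bound up to a constant in the range of
Theorem 3. For sparse games and residual accuracy, its amortized communication is
polylogarithmic in the population. Two questions remain open. The message bound
exceeds the bound on decision changes by powers of $\kappa$ and by logarithmic
factors. Also, the factor $\log^2n$ is proved necessary only for dense
interactions.

\appendix

\begin{proof}[\bf Proof of Theorem 1]
We argue by induction on $t$. After the second exchange, every $u$ holds the
current $y_w$ for each $w\in\U_u^t$, because that value is sent whenever it
changes or the cost of $u$ is new. The number $\partial_vf_u^t(y)$ can change
only if that cost or one of these values changes, and it is then resent in the
third exchange. Former contributors are removed after a notification or a noticed
departure. Thus $s_v=g_v^t(y)$.

In a $\Delta$-sparse game, a change of $y_w$ causes at most $\Delta$ messages in
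the second exchange, $\Delta$ gradient evaluations, and $\Delta^2$ messages in
the third exchange. A new or changed cost causes at most $2\Delta$ notifications,
$\Delta$ replies, one evaluation and $\Delta$ gradient messages. A departure, if
announced by messages, needs at most $2\Delta$ of them. The agent concerned in
the last two cases is affected, so these cases occur at most $E$ times in total.
\end{proof}

\begin{proof}[\bf Proof of Theorem 2]
Fix a slot $m\ge1$. Write $\V=\V^{(m-1)\tau}$, $g=g^{(m-1)\tau}$ and
$\lambda=\lambda_m$, and let $a$ be the vector of anchors on $\V$. Let $T_v(y)$
be the right-hand side of \eqref{upd} with $s_v=g_v(y)$. Equivalently, $T_v(y)$
minimizes
\begin{equation}\label{prox}
g_v(y)\,\xi+\lambda|\xi-a_v|+\frac{(\xi-y_v)^2}{2\eta_v}
\quad\text{over }\xi\in\Omega_v .
\end{equation}
Let $y^k$ be the working values on $\V$ after $k$ steps of the slot, with
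$y^0=a$. In this vector a departed agent keeps its last value. By Theorem 1 and
(P), $y_v^{k+1}=T_v(y^k)$ if $v$ is not affected in the first $k+1$ steps of the
slot, and $y_v^{k+1}=y_v^k$ otherwise.

\emph{Step 1: contraction.} Put $\|w\|_\eta^2=\sum_vw_v^2/\eta_v$ and
$\rho=\sqrt{1-\alpha\emin}$. Projection and soft thresholding are nonexpansive in
each coordinate. Hence, with $w=y-y'$ and $q=g(y)-g(y')$,
\begin{align}
\|T(y)-T(y')\|_\eta^2
&\le\|w\|_\eta^2-2\langle q,w\rangle+\emax\|q\|^2\notag\\
&\le\|w\|_\eta^2-\alpha\|w\|^2\le\rho^2\|w\|_\eta^2 .\label{con}
\end{align}
Let $\delta^k=y^{k+1}-y^k$. An agent that is updated in a step was also updated
in all earlier steps of the slot. So for $k\ge1$, each $\delta_v^k$ equals either
$0$ or $T_v(y^k)-T_v(y^{k-1})$. By \eqref{con},
$\|\delta^k\|_\eta\le\rho\|\delta^{k-1}\|_\eta$. Since
$\|\delta^0\|\le2B\sqrt n$ and $\rho\le e^{-\alpha\emin/2}$, condition
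\eqref{tau} gives
\begin{equation}\label{last}
\|\delta^{\tau-1}\|\le2B\sqrt{\chi n}\,\rho^{\tau-1}\le\emin\gamma/2 .
\end{equation}

\emph{Step 2: accuracy.} Let $v\in\V^{m\tau}$ be unaffected in slot $m$. The
optimality condition of \eqref{prox} in the last step gives
\[
-g_v(y^{\tau-1})-\delta_v^{\tau-1}/\eta_v\in
[-\lambda,\lambda]+N_{\Omega_v}(y_v^\tau).
\]
By (P), $g_v^{m\tau}(z^m)=g_v(y^\tau)$. Using $L\le1/\emin$ and \eqref{last},
\begin{align}
r_v^{m\tau}(z^m)&\le\lambda+(L+1/\emin)\|\delta^{\tau-1}\|\notag\\
&\le\lambda+\gamma=2j(m)\gamma\le\zeta .\label{acc}
\end{align}
The bound $\|x-z^m\|_\infty\le\eps$ follows from \eqref{play}.

To prove \eqref{dist}, split $\V^{m\tau}$ into the set $\mathcal F$ of agents
affected in slot $m$ and the remaining set $\mathcal R$. Write
$x^*=x^{*,m\tau}$, $G=g^{m\tau}$ and $e=z^m-x^*$. Let $\tilde x$ equal $x^*$ on
$\mathcal R$ and $z^m$ on $\mathcal F$. By \eqref{res}, we have
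$G_v(z^m)e_v\le\zeta|e_v|$ and $G_v(x^*)e_v\ge0$ for $v\in\mathcal R$. Therefore
\begin{align*}
\alpha\|e_{\mathcal R}\|^2
&\le\langle G_{\mathcal R}(z^m)-G_{\mathcal R}(\tilde x),e_{\mathcal R}\rangle\\
&\le\big(\zeta\sqrt{|\mathcal R|}+L\|e_{\mathcal F}\|\big)\|e_{\mathcal R}\|.
\end{align*}
Together with $\|e_{\mathcal F}\|\le2B\sqrt{E_m}$, this gives \eqref{dist} and
proves part 1.

\emph{Step 3: displacement from the anchor.} Let $\Dd$ be the set of agents of
$\V$ that are affected in one of the slots $p(m),\dots,m$, and let
$\Ss=\V\setminus\Dd$. Then $|\Dd|\le W_m:=\sum_{i=p(m)}^mE_i$. For each of the
$K$ possible values of $b(m)$, the intervals $[p(m),m)$ are pairwise disjoint.
Hence
\begin{equation}\label{W}
\sum_{m=1}^MW_m\le(K+1)E .
\end{equation}

If $p(m)=0$, then $\Ss$ is empty, because every agent is affected when it enters.
Otherwise, an agent $v\in\Ss$ was present and unaffected in slot $p(m)$, and by
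(P) its gradient component has not changed since. Applying \eqref{acc} to slot
$p(m)$ shows that its residual for $g$ at $a$ is at most
$2j(p(m))\gamma=\lambda-\gamma$.

We claim that, for $v\in\Ss$ and any $y$ with $T_v(y)\ne a_v$,
\begin{equation}\label{drift}
|T_v(y)-a_v|\le|y_v-a_v|+\eta_v\big(|g_v(y)-g_v(a)|-\gamma\big).
\end{equation}
Suppose $T_v(y)>a_v$, the other case being symmetric. Decreasing $\xi$ from
$T_v(y)$ is feasible in \eqref{prox}, so
\[
g_v(y)+\lambda+(T_v(y)-y_v)/\eta_v\le0 .
\]
Also, \eqref{res} with $z=a$ and $\xi=T_v(y)$ gives $-g_v(a)\le\lambda-\gamma$.
These two inequalities yield \eqref{drift}. For $y=a$ the right-hand side of
\eqref{drift} is negative, so $T_v(a)=a_v$ for all $v\in\Ss$.

The agents of $\Ss$ are updated in every step of the slot. Let $\tilde y^k$ equal
$y^k$ on $\Ss$ and $a$ on $\Dd$, so that $\|y^k-\tilde y^k\|\le2B\sqrt{W_m}$. For
$v\in\Ss$ we have
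$|T_v(y^k)-T_v(\tilde y^k)|\le\eta_v|g_v(y^k)-g_v(\tilde y^k)|$. Applying
\eqref{con} to $\tilde y^k$ and $a$,
\[
\|y_{\Ss}^{k+1}-a_{\Ss}\|_\eta\le\rho\|y_{\Ss}^k-a_{\Ss}\|_\eta
+2LB\sqrt{\emax W_m}.
\]
Since $y^0=a$ and $1-\rho\ge\alpha\emin/2$, it follows that
$\|y_{\Ss}^k-a_{\Ss}\|\le4\chi\kappa B\sqrt{W_m}$. Adding the coordinates in
$\Dd$ gives
\begin{equation}\label{disp}
\|y^k-a\|^2\le36\chi^2\kappa^2B^2W_m,\qquad0\le k\le\tau .
\end{equation}

\emph{Step 4: changes of played decisions.} Put $d_v^m=z_v^m-z_v^{p(m)}$ for
$v\in\V^{m\tau}$, and $d_v^m=0$ for all other agents. An agent that enters during
slot $m$ is frozen at $o_v$, so it has $d_v^m=0$. Thus \eqref{disp} bounds
$\|d^m\|^2$. As long as $v$ is present, \eqref{anc} gives
\[
z_v^m=o_v+\sum_{i\ge1:\ i\le m<i+b(i)}d_v^i ,
\]
and the sum has at most $K$ terms.

Let $m_1<\dots<m_J$ be the slots at which $x_v$ changes, and let $m_0=0$. By
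\eqref{play}, $|z_v^{m_l}-z_v^{m_{l-1}}|>\eps$. This difference is a signed sum
of the $d_v^i$ over the set $I_l$ of indices $i$ for which $[i,i+b(i))$ contains
exactly one of $m_{l-1}$ and $m_l$. We have $|I_l|\le2K$. An increasing sequence
enters and leaves an interval at most once each, so every $i$ lies in at most two
of the sets $I_l$. By the Cauchy--Schwarz inequality,
\[
J\eps^2\le2K\sum_{l=1}^J\sum_{i\in I_l}(d_v^i)^2\le4K\sum_{i=1}^M(d_v^i)^2 .
\]
Summing over $v$ and using \eqref{disp} and \eqref{W} proves \eqref{Nx}.

\emph{Step 5: changes of working values.} Let $P_m$ be the number of pairs
$(v,k)$ with $v\in\V$, $1\le k\le\tau$ and $y_v^k\ne a_v$. The agents of $\Dd$
contribute at most $\tau W_m$. Fix $v\in\Ss$, and put $h_k=|y_v^k-a_v|$,
$q_k=|g_v(y^k)-g_v(a)|$ and $\mathcal J=\{0\le k<\tau:h_{k+1}>0\}$. For
$k\notin\mathcal J$ we have $h_{k+1}-h_k\le0$, and $h_0=0$. Hence, by
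\eqref{drift},
\[
0\le h_\tau\le\sum_{k\in\mathcal J}(h_{k+1}-h_k)
\le\eta_v\sum_{k\in\mathcal J}(q_k-\gamma).
\]
So $\gamma|\mathcal J|\le\sum_{k\in\mathcal J}q_k$, and the Cauchy--Schwarz
inequality gives $|\mathcal J|\le\gamma^{-2}\sum_{k<\tau}q_k^2$. Summing over
$v\in\Ss$ and using the Lipschitz bound and \eqref{disp},
\begin{equation}\label{Pm}
P_m\le\tau W_m\big(1+36\chi^2\kappa^2L^2B^2/\gamma^2\big).
\end{equation}

A change made by \eqref{upd} starts or ends at a value different from the anchor.
Slot $m$ therefore contains at most $2P_m$ such changes. It remains to count the
resets from $z_v^{m-1}$ to $z_v^{p(m)}$ at the start of slot $m$. The difference
of these two values is the sum of the $d_v^i$ with $i+b(i)=m$. Each reset that
changes $y_v$ can thus be charged to a nonzero $d_v^i$, and no $d_v^i$ is charged
twice. The vector $d^i$ has at most $P_i$ nonzero entries. Hence
$N_y\le3\sum_mP_m$, and \eqref{Ny} follows from \eqref{Pm}, \eqref{W} and
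$\gamma=\zeta/(2K)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem 3]
All feasible sets are $[-B,B]$. Both constructions use the following switch. An
\emph{input} agent $u$ has the term $\Gamma x_u$ in its cost. A \emph{helper}
$u'$, with cost $\frac\alpha2x_{u'}^2-2\Gamma x_u$, may join or leave the
coalition of $u$. Such an event affects only $u$ and $u'$. The constant term of
$g_u$ is $-\Gamma$ when a helper is present and $\Gamma$ otherwise. Choose
$\Gamma$ larger than $\alpha\eps$ plus the maximum modulus of the other terms of
$g_u$. By \eqref{res}, $r_u(z)\le\alpha\eps$ then forces $z_u=B$ when a helper is
present and $z_u=-B$ otherwise. Apart from the helpers, all coalitions are
singletons. A prescribed linear part $Ax$ of the pseudo-gradient is obtained from
the costs $\frac12A_{vv}x_v^2+x_v\sum_{w\ne v}A_{vw}x_w$.

\emph{Part 1.} Note that $N\ge30$. Let $\mu=\sqrt{L^2-\alpha^2}$, so that
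$\mu^2\ge\frac34L^2$. Define
\[
H_{iu}=\frac1{\pi(i-u+\frac12)}\quad(1\le i,u\le N),\qquad
Q=\Big\lfloor\Big(\frac{2\mu B\ln N}{5\pi\alpha\eps}\Big)^2\Big\rfloor .
\]
The numbers $1/(\pi(k+\frac12))$, $k\in\mathbb Z$, are the Fourier coefficients
of a function of modulus one, namely $-\sqrt{-1}\,e^{-\sqrt{-1}\,\omega/2}$ on
$[0,2\pi)$. Hence the Toeplitz matrix $H$ has $\|H\|\le1$. Comparison with an
integral gives
\begin{gather}
\sum_{u=1}^N|H_{iu}|\le\frac2\pi(2+\ln2N)\le\frac4\pi\ln N,\label{row}\\
\sum_{u=1}^iH_{iu}\ge\frac1\pi\ln(2i+1).\label{half}
\end{gather}
The number inside the floor exceeds $1$, so $Q$ is at least half of it. Thus
\[
\Lambda:=\frac{2\mu B\ln N}{\pi\alpha\sqrt Q}\in[5\eps,5\sqrt2\,\eps].
\]

Take $N$ inputs and $NQ$ \emph{outputs}, with $Q$ outputs for each index $i$. Let
$\hat H$ consist of $Q$ stacked copies of $H/\sqrt Q$, so that $\|\hat H\|\le1$.
The linear part of the pseudo-gradient is
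\[
A=\begin{bmatrix}\alpha I&\mu\hat H^\top\\-\mu\hat H&\alpha I\end{bmatrix}
\]
on inputs and outputs, and $\alpha I$ on the helpers. It is $\alpha I$ plus a
skew-symmetric matrix of norm at most $\mu$, so Assumption 1 holds. The
population is at most $n:=N(Q+2)$. From $\kappa B/\eps\le N$ we get $Q+2\le N^3$,
so $n\le N^4$.

Let $x$ be $\eps$-accurate, with a witness $z$. The inputs of $z$ are fixed at
$\pm B$ by the switches. For an output $v$ of index $i$,
$g_v(z)=\alpha(z_v-\theta_i)$, where
\[
\theta_i=\frac{\mu}{\alpha\sqrt Q}\sum_{u=1}^NH_{iu}z_u .
\]
By \eqref{row}, $|\theta_i|\le2\Lambda\le B$. Taking $\xi=\theta_i$ in
\eqref{res} gives $|z_v-\theta_i|\le\eps$, and so $|x_v-\theta_i|\le2\eps$.

Start with no helpers. A \emph{sweep} toggles the switches $1,\dots,N$ in this
order, one event each. Successive sweeps consist alternately of entries and of
departures. Let $i\ge N/2$. By \eqref{half}, the first $i$ events of a sweep move
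$\theta_i$ by at least $\Lambda\ge5\eps$. A trajectory that follows the game must
therefore change each of the $Q$ outputs of index $i$ during that sweep. This
gives at least $QN/2$ changes per sweep. Perform $Q+2$ sweeps, which makes $n$
events. The number of changes per event is at least
\[
\frac Q2\ge\frac{3\kappa^2B^2\ln^2N}{100\pi^2\eps^2}
\ge10^{-4}\,\frac{\kappa^2B^2\ln^2n}{\eps^2},
\]
where the last step uses $\ln N\ge\frac14\ln n$.

\emph{Part 2.} Let $h$ be the largest integer with $B(2\sqrt D)^{-h}>2\eps$.
Place agents on the complete $D$-ary tree of depth $h$, with the root as the only
input. Let $(Sx)_v=x_w/\sqrt D$ if $v$ has the parent $w$, and $(Sx)_v=0$ at the
root. Then $\|S\|\le1$, so $A=I-\frac12S$ satisfies Assumption 1 with
$\alpha=\frac12$ and $L=\frac32$. The game is $(D+2)$-sparse.

Let $x$ be $\eps$-accurate, with a witness $z$. The root of $z$ equals $\sigma B$,
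where $\sigma=\pm1$ is set by the switch. By \eqref{res},
$|z_v-z_w/(2\sqrt D)|\le\eps/2$ for every $v$ with parent $w$. By induction on
the depth $k$, every agent at that depth satisfies
$|z_v-\sigma B(2\sqrt D)^{-k}|\le\eps$. Every leaf of $x$ is thus within $2\eps$
of $\sigma B(2\sqrt D)^{-h}$, and so has the sign $\sigma$. Each toggle of the
switch forces all $D^h$ leaves to change. The maximality of $h$ gives
$(2\sqrt D)^{h+1}\ge B/(2\eps)$, that is,
$D^h\ge D^{-1}(B/2\eps)^{2\ln D/\ln(4D)}$.
\end{proof}

\end{document}
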